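# Achieving the Optimal Delay Rate-function in OFDM Downlink with Arbitrary Stationary ON/OFF Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serving the oldest packets first (OPF) maximizes the delay rate-function of a multi-channel downlink whose ON/OFF channels have no memory. Qian, Ji, Srinivasan and Shroff asked whether an index policy can be optimal under time correlation, and treated non-negatively correlated renewal channels with geometric OFF periods. We answer their question for every stationary ON/OFF channel. The system has $n$ users, $n$ servers, independent and identically distributed links, and bounded stationary ergodic arrivals at load below one. For each delay threshold, we determine the optimal rate-function exactly and attain it with an index policy that knows neither the channel law nor the arrival law. The policy does depend on the threshold, and we prove that this is unavoidable in general. We also show that for every channel that is neither memoryless nor constant in time, there are arrivals and a threshold for which every OPF policy with the standard tie-breaking order is suboptimal. This corrects the earlier optimality claim.

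## I. Introduction

An OFDM base station splits its band into many sub-carriers and reassigns them in every time-slot. A user can receive only on the sub-carriers that are currently in good condition for it. The downlink is therefore a system of many queues and many servers with random connectivity. We study how fast the probability of a large packet delay can decay as this system grows.

Scheduling under random connectivity goes back to Tassiulas and Ephremides [1]. Bodas et al. [2] optimized the decay rate of the queue-overflow probability in the many-channel regime. Short queues need not mean short delays, so Sharma and Lin [3] studied the delay directly and proposed delay weighted matching. Ji et al. [4] found the optimal delay rate-function and proved that every OPF policy attains it. A cheaper greedy policy loses at most one slot in the threshold [5]. The rate-function results of [3]–[5] assume channels that are i.i.d. over time.

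The closest work is that of Qian et al. [6], who model each link as an alternating renewal process. They state that OPF policies are optimal if the channel is non-negatively correlated and its OFF periods are geometric. For other renewal channels they give bounds that need not match. This leaves the following question: *What is the best delay rate-function under arbitrary time correlation, and can an index policy achieve it?*

Our contributions, all for the model of Section II, are as follows.

- We find the optimal rate-function $I^*(b)$ for every stationary ON/OFF channel and every threshold $b$ (Theorems 1 and 2). Both conditions of [6] are removed, as are the renewal structure and the exponential assumption on the arrivals. No Markov or mixing property is used.
- The formula is exact even when a burst of arrivals fills the servers with no capacity to spare. Two new terms appear in this case. One comes from the loss of a single server. The other comes from a forced choice between an old packet and a younger packet that is about to lose its channels.
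- We attain $I^*(b)$ with the *riskiest packets first* (RPF) index policy. Its only parameters are $n$ and $b$, and it uses $O(\log n)$ slots of channel history.
- We show that any time correlation, apart from the degenerate constant channel, makes OPF policies with the tie-breaking order of [4] suboptimal for some arrivals (Theorem 3). Consequently, Theorems 1 and 2 of [6] do not hold as stated. We also give a system in which no single policy is optimal at two thresholds (Theorem 4).

Section II sets up the model. Section III proves the upper bound, and Section IV shows that RPF attains it. Section V compares the optimum with OPF and other threshold-free policies. Section VI evaluates examples, and Section VII concludes.

## II. System Model

There are $n$ queues $Q_1,\dots,Q_n$ with infinite buffers and $n$ servers $S_1,\dots,S_n$. In each slot, a server may transmit one packet from one queue connected to it. Several servers may work on the same queue. Packets arrive at the start of a slot and can be served in that slot.

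A packet that arrived in slot $s$ has delay $t-s$ in slot $t$. Let $W(t)$ be the largest delay among the packets present at the start of slot $t$, or $0$ if there are none. All arrival and channel processes are indexed by $\mathbb Z$. The system starts empty in slot 1, and earlier arrivals are discarded.

### A. Arrival Process

Let $A_i(t)$ be the number of arrivals to $Q_i$ in slot $t$. Write $A_i(s,t)=\sum_{u=s}^tA_i(u)$ and $A(s,t)=\sum_iA_i(s,t)$.

**Assumption 1.** The processes $A_i(\cdot)$ are independent copies of a stationary ergodic process with values in $\{0,\dots,L\}$, where $L\ge1$, and mean $p<1$. Moreover, $\mathbb P(A_1(1,t)=Lt)>0$ for all $t\geq1$.

These requirements are all imposed in [6].

As in [4], packets are totally ordered by age: first by arrival slot, then by rank within their own queue's batch, and then by queue index. The word *older* always refers to this order.

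### B. Stochastic Connectivity

Let $C_{ij}(t)=1$ if the link between $Q_i$ and $S_j$ is ON in slot $t$, and $C_{ij}(t)=0$ otherwise.

**Assumption 2.** The $n^2$ processes $C_{ij}(\cdot)$ are independent copies of a stationary binary process $C(\cdot)$ with $\pi_0=\mathbb P(C(0)=0)\in(0,1)$. They are independent of the arrivals.

This includes all stationary alternating renewal channels, heavy-tailed or not, as well as hidden Markov channels.

### C. Problem Formulation

A policy may base its decision in slot $t$ on all arrivals and channel states up to slot $t$, on independent randomization, and on the laws of all processes. For an integer $b\ge0$, let
$$P_n(b)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(W(t)>b).$$
When $W(t)$ has a limiting distribution, this is the steady-state violation probability studied in [4], [6]. We seek the largest decay rate of $P_n(b)$ in $n$.

A sequence of events has *rate at least* $I$ if its probabilities $q_n$ satisfy $\liminf_n-\frac1n\log q_n\ge I$. It is *negligible* if this holds for every finite $I$. All such estimates below are uniform in the time at which the event is located.

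## III. An Upper Bound on the Rate-function

For $t\ge1$ and $x\ge0$, define as in [3], [4]
$$I_A(t,x)=\sup_{\xi>0}\big\{\xi(t+x)-\log\mathbb Ee^{\xi A_1(1,t)}\big\}.$$
If $t+x=Lt$, this equals $-\log\mathbb P(A_1(1,t)=Lt)$.

The channel enters through the random variables $g_0=1$ and
$$g_c=\mathbb P\big(C(1)=\dots=C(c)=0\mid C(0),C(-1),\dots\big).$$
Define the following quantities in $[0,\infty]$:
$$\phi_c=-\log\mathbb E[g_c],\qquad \psi_c=\mathbb E[-\log g_c],\qquad E_c(\lambda)=-\log\mathbb E[g_c^\lambda],$$
$$\gamma_c=\sup_{0<\lambda<1}\big\{(1-\lambda)\psi_c+E_{c+1}(\lambda)\big\}.$$
Here $\phi_c$ is the exponent for disconnecting a prescribed queue for $c$ slots. The exponent $\psi_c$ applies to a queue whose past is known to be typical. Jensen's inequality gives $\phi_c\le\psi_c$.

Among integer pairs $(t,c)$ with $t\ge1$ and $0\le c\le b$, let $\mathcal A_b$ contain those with $t+b-c<Lt$. Let $\mathcal S_b$ contain the *saturated* pairs, for which $t+b-c=Lt$. With $\inf\emptyset=\infty$, set
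$$
\begin{aligned}
I^*(b)=\min\Big\{\phi_{b+1},\ &\inf_{(t,c)\in\mathcal A_b}\big[I_A(t,b-c)+\psi_c\big],\\
&\inf_{(t,c)\in\mathcal S_b}\big[I_A(t,b-c)+\min\{\phi_1+\psi_c,\ \gamma_c\}\big]\Big\}.
\end{aligned}\tag{1}
$$

**Remark 1.** For i.i.d. channels, $\phi_c=\psi_c=c\phi_1$ and $\gamma_c=(c+1)\phi_1$, so (1) reduces to the formula of [4]. For $L=1$ and any channel, the inequality $\gamma_b\ge\phi_{b+1}$ gives
$$I^*(b)=\min\{\phi_{b+1},\ \log(1/p)+\phi_1+\psi_b\}.$$

**Theorem 1.** Under Assumptions 1 and 2, every policy satisfies
$$\limsup_{n\to\infty}-\tfrac1n\log P_n(b)\le I^*(b)\quad\text{for all } b\ge0.$$

The proof uses the following lemma, proved in Appendix A.

**Lemma 1.** Suppose $\gamma_c<\infty$, and let $G$ be a product of $n$ independent copies of $g_{c+1}$. Then $\mathbb E\min\{G,e^{-n\psi_c}\}\ge e^{-n(\gamma_c+o(1))}$.

*Proof of Theorem 1.* For each finite term in (1), we bound
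$$\mathbb P(W(s+b+1)>b)+\mathbb P(W(s+b+2)>b)\tag{2}$$
from below, uniformly over large $s$. Averaging over $s$ then bounds $2P_n(b)$. The first two events below adapt those of [3], [4], [6]. The special role of saturated bursts was recognized in [4].

**Event $\chi_1$.** A packet arrives at $Q_1$ in slot $s$, and $Q_1$ is disconnected from all servers in slots $s,\dots,s+b$. This forces $W(s+b+1)>b$. Its probability is a positive constant times $e^{-n\phi_{b+1}}$.

For the other events, fix $(t,c)$ with $\psi_c<\infty$, fix $\eta>0$, and put $\tau=s+b-c$. Let $G_i^c$ be the conditional probability, given the history up to slot $\tau$, that $Q_i$ is disconnected in slots $\tau+1,\dots,\tau+c$. It is a product of $n$ independent copies of $g_c$. It depends only on the links of $Q_i$, and does not change if we also condition on future arrivals.

Call $Q_i$ *ordinary* if $G_i^c\ge e^{-n(\psi_c+\eta)}$. By the law of large numbers, this has probability $1-o(1)$. By independence, all queues are ordinary with probability $e^{-o(n)}$. We use the following observation:

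> $(\ast)$ If an ordinary queue holds, after slot $\tau$, a packet that arrived by slot $s$, then $W(s+b+1)>b$ has conditional probability at least $e^{-n(\psi_c+\eta)}$.

**Event $\chi_2$**, for $(t,c)\in\mathcal A_b$. All queues are ordinary and $A(s-t+1,s)>n(t+b-c)$. Since $pt<t+b-c<Lt$, Cramér's theorem [7] gives probability $e^{-n(I_A(t,b-c)+o(1))}$. At most $n(t+b-c)$ packets leave in slots $s-t+1,\dots,\tau$. Hence $(\ast)$ applies, and (2) has exponent at most $I_A(t,b-c)+\psi_c+\eta$.

**Event $\chi_3$**, for $(t,c)\in\mathcal S_b$. All queues are ordinary, $A(s-t+1,s)=Ltn$, and $S_1$ is disconnected from every queue in slot $\tau$.

The last requirement has probability $e^{-n\phi_1}$. Conditioning on it keeps the queues independent. It changes the law of only one factor of each $G_i^c$, and that factor remains almost surely positive. So all queues are still ordinary with probability $e^{-o(n)}$.

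At most $Ltn-1$ packets leave in slots $s-t+1,\dots,\tau$, so $(\ast)$ applies. The exponent is at most $I_A(t,b-c)+\phi_1+\psi_c+\eta$.

**Event $\chi_4$**, for $(t,c)\in\mathcal S_b$ with $\gamma_c<\infty$. The queues $Q_2,\dots,Q_n$ are ordinary, $A(s-t+1,s)=Ltn$, and $A_1(s+1)=L$. This event has probability $e^{-n(I_A(t,b-c)+o(1))}$ and is independent of the links of $Q_1$.

It specifies more than $Ltn$ packets, so one of them is not served by slot $\tau$. If that packet belongs to a queue other than $Q_1$, then $(\ast)$ applies. Otherwise, disconnecting $Q_1$ for the next $c+1$ slots forces $W(s+b+2)>b$. Thus (2) is at least
$$\mathbb P(\chi_4)\,\mathbb E\min\{G_1^{c+1},e^{-n(\psi_c+\eta)}\}.$$
By Lemma 1, its exponent is at most $I_A(t,b-c)+\gamma_c+\eta$.

Let $\eta\downarrow0$ and take the infimum over all terms. ∎

## IV. Achievable Rate-function of the RPF Policy

Fix $b$ and put
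$$k=\lceil n^{0.6}\rceil,\qquad \Delta=\lceil n^{0.7}\rceil,\qquad m=\lceil\tfrac15\log_2n\rceil,\qquad \nu=n^{-1/4}.$$
A packet that arrived in slot $s$ has *deadline* $s+b$. Its *slack* in slot $t$ is $s+b-t$. The index has two ingredients.

*Risk exponents.* We estimate $g_c$ by the usual counting of contexts, taken across links. Let $w_{ij}(t)$ be the word formed by the states of link $(i,j)$ in slots $t-m+1,\dots,t$. In slot $t$, for $0\le c\le b$, let $\hat f_c(w)$ be the fraction of the $n^2$ links that have $w_{ij}(t-b)=w$ and are OFF in slots $t-b+1,\dots,t-b+c$. Define
$$R_i^c(t)=-\frac1n\sum_{j=1}^n\log\frac{\hat f_c(w_{ij}(t))+\nu}{\hat f_0(w_{ij}(t))+\nu},\tag{3}$$
and put $R_i^c(t)=0$ for $c<0$. A packet of $Q_i$ with slack $c$ has *risk exponent* $R_i^c(t)$. A smaller exponent means a greater chance that the queue stays disconnected until the deadline.

*The cap.* Let $\theta_c(t)$ be the $k$-th smallest of $R_1^c(t),\dots,R_n^c(t)$. Both $R_i^c(t)$ and $\theta_c(t)$ vanish at $c=0$ and are nondecreasing in $c$.

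Let $N_a(t)$ be the number of packets present with slack at most $a$. Let $\sigma(t)$ be the smallest $\sigma\in\{0,\dots,b\}$ such that
$$N_a(t)\ge(a-\sigma+1)n-\Delta\quad\text{for some }a\in\{\sigma,\dots,b\}.\tag{4}$$
If there is none, let $\sigma(t)=b$. The cap is $\theta(t)=\theta_{\sigma(t)}(t)$.

Condition (4) says that, under service in order of age, some nearly full slot will be taken up by packets whose slack is then at most $\sigma$. Advancing a younger packet may displace one of them. The cap estimates the risk exponent of the displaced packet.

**Definition 1 (RPF).** In slot $t$, give a packet of $Q_i$ with slack $c$ the index
$$\min\{R_i^c(t),\theta(t)\}.$$
List the packets by increasing index, with older packets first in ties. Scan the list, and accept a packet if it and all previously accepted packets can be matched to distinct connected servers. Serve the accepted packets.

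The scan is the standard greedy algorithm for vertex-weighted matching. Such matchings were used with age weights in [3], [4]. Once a packet is rejected, so are all later packets of its queue. Hence $2n$ augmenting-path searches suffice, and a slot takes $O(n^3)$ operations for fixed $b$.

**Theorem 2.** Under Assumptions 1 and 2, for every $b\ge0$, the RPF policy with threshold $b$ satisfies
$$\lim_{n\to\infty}-\tfrac1n\log P_n(b)=\lim_{n\to\infty}-\tfrac1n\log\sup_t\mathbb P(W(t)>b)=I^*(b).$$

### A. Properties of the RPF Policy

Throughout this section, $n$ is sufficiently large. Call a packet *urgent* if its slack is at least $\sigma(t)$ and its risk exponent is below $\theta(t)$.

**Lemma 2.** In every slot:

(a) The list begins with the packets of slack at most $0$, in order of age.

(b) At most $\Delta-k$ packets are urgent.

(c) Let $\mathcal P$ consist of the first $n$ packets of the list, or of all packets if there are fewer. Every packet present that is older than a non-urgent member of $\mathcal P$ belongs to $\mathcal P$.

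(d) If at least $n-k$ packets precede $x$ in the list, then $x$ has risk exponent at least $\theta(t)$. Moreover, each packet preceding $x$ is urgent or older than $x$.

*Proof.* Packets of slack at most $0$ have index $0$ and are older than all others. This gives (a). If $\sigma(t)=0$, no packet is urgent and the whole list is in order of age, so (b)–(d) hold.

Suppose $\sigma=\sigma(t)\ge1$. A queue with an urgent packet has $R_i^\sigma(t)<\theta_\sigma(t)$. There are fewer than $k$ such queues, and each has at most $bL$ packets of positive slack. Since $bLk\le\Delta-k$, we obtain (b).

By minimality of $\sigma$, we have $N_{\sigma-1}(t)<n-\Delta$. So the urgent packets and the packets of slack below $\sigma$ together number less than $n-k$. They form an initial segment of the list. All other packets have index $\theta(t)$ and follow in order of age. This gives (c) and (d). ∎

A queue or server is *weak* in a slot if fewer than $n^{0.8}$ of its links are ON. A slot is *regular* if fewer than $k$ queues are weak and there are no $k$ queues and $k$ servers with all $k^2$ links between them OFF.

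A set $Z$ of packets is *deficient* if its queues are together connected to fewer than $|Z|$ servers. By Hall's theorem, a set of packets can be served in one slot exactly when it has no deficient subset. The next lemma is in the spirit of the matching estimates in [2], [3].

**Lemma 3.** Fix a constant $H$.

(a) The event that some queue is weak in each of $c$ given consecutive slots has rate at least $\phi_c$. The same holds for servers. The event that a given slot is not regular is negligible.

(b) In a regular slot, let $Z$ be deficient, with at most $H$ packets from each queue and at least one from a queue that is not weak. Then $|Z|>n-k$.

(c) Suppose that in a regular slot $t$, RPF leaves unserved a packet $x$ whose queue is not weak. Suppose the list up to $x$ contains at most $H$ packets from each queue. Then $x$ has risk exponent at least $\theta(t)$, and at least $n-\Delta$ packets older than $x$ are served.

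*Proof.* (a) A queue or server that is weak in all $c$ slots has $n-\lceil cn^{0.8}\rceil$ links that are OFF throughout. These links can be chosen in $e^{o(n)}$ ways, which proves the first two claims. A slot is therefore irregular with probability at most
$$2^ne^{-kn(\phi_1-o(1))}+4^n\pi_0^{k^2},$$
and this decays faster than any exponential.

(b) We have $|Z|>n^{0.8}\ge Hk$, so $Z$ meets at least $k$ queues. These are connected to more than $n-k$ servers.

(c) The packet $x$ and those accepted before it contain a deficient set, which must include $x$. By (b), at least $n-k$ packets were accepted before $x$. Now apply Lemma 2(b) and (d). ∎

Let $\bar R_i^c(t)$ be given by (3) with each $\hat f_c(w)$ replaced by its mean $f_c(w)$. It depends only on the links of $Q_i$ up to slot $t$. Define the channel event
$$V_i^c(\tau,r)=\{\bar R_i^c(\tau)\ge r,\text{ and }Q_i\text{ is weak in slots }\tau+1,\dots,\tau+c\}.$$

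**Lemma 4.** Fix $0\le c\le b$, $\eta>0$, $\lambda\in(0,1)$ and real numbers $r,r'$. Write $V=V_i^c(\tau,r)$.

(a) The event $\{\max_i|R_i^c(t)-\bar R_i^c(t)|>\eta\}$ is negligible. So is $\{\theta_c(t)<r\}$ if $r<\psi_c$, and so is $\{\theta_c(t)>r'\}$ if $r'>\psi_c$.

(b) $V$ has rate at least $r$, and also rate at least $(1-\lambda)r+E_c(\lambda)$.

(c) Suppose $\psi_c<\infty$ and $u\le\tau$. The event that $V$ occurs and some queue or server is weak in slot $u$ has rate at least $r+\phi_1$. If $c<b$, the event $V\cap\{\min_{i'}\bar R_{i'}^{c+1}(u)\le r'\}$ has rate at least $r+E_{c+1}(\lambda)-\lambda r'$.

*Proof.* See Appendix B. ∎

### B. Achievable Rate-function

Fix a finite $I$ with $0<I<I^*(b)$. By Theorem 1, it suffices to show that $\{W(t)>b\}$ has rate at least $I$, uniformly in $t$.

Let $\mathcal M_s$ be the event that some packet arriving in slot $s$ is not served by its deadline. For any $h>b$,
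$$\mathbb P(W(t)>b)\le\mathbb P(W(t)>h)+\sum_{s=t-h}^{t-b-1}\mathbb P(\mathcal M_s).\tag{5}$$
Part 1 finds a constant $h$ for which the first event has rate at least $I$. Part 2 proves the same for $\mathcal M_s$.

Both parts use one fact about the arrivals. Fix $p<\hat p<\rho<1$. For all sufficiently large $u$ and all $n$,
$$\mathbb P(A(1,u)>\hat pnu)\le e^{-nI}.\tag{6}$$
To see this, take $\xi=2I/(\hat p-p)$. The ergodic theorem and bounded convergence give $\log\mathbb Ee^{\xi A_1(1,u)/u}\to\xi p$. The Chernoff bound with parameter $\xi/u$ then yields (6).

### C. Part 1

We group packets into frames, an idea taken from [3]. In place of independence over time, we use Wiener's maximal inequality [8, Sec. 6.2]: every stationary nonnegative integrable sequence $(Y_v)$ satisfies
$$\mathbb P\Big(\sup_{u\ge1}\frac1u\sum_{v=1}^uY_v>\varepsilon\Big)\le\frac{\mathbb EY_1}{\varepsilon}.$$

Choose $h_0\ge b+1$ such that (6) holds for $u=h_0$ and $\hat ph_0+b+1<\rho h_0$. Call slot $u$ *good* if:

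- it is regular;
- no queue is weak in all of the slots $u-b,\dots,u$;
- $A(u-h_0+1,u)\le\hat pnh_0$.

Otherwise call it *bad*. The indicators of bad slots form a stationary sequence. By Lemma 3(a), (6) and $I<\phi_{b+1}$, the event that a given slot is bad has rate at least $I$.

Put $K=2Lh_0+b+2$ and $\varepsilon=(1-\rho)/(8K)$. Apply the maximal inequality backward from $t$. Outside an event of rate at least $I$,
$$\text{for every }u\ge1,\text{ the interval }(t-u,t]\text{ has at most }\varepsilon u\text{ bad slots.}\tag{7}$$
We show that (7) implies $W(t+1)\le h:=h_0+b$.

Let $e_l=t-lh_0$. For $l\ge1$, let frame $X_l$ consist of the packets arriving in $(e_{l+1}-b,e_l-b]$. Say that $X_l$ *leads* in slot $u$ if $u\ge e_l$ and $X_l$ contains the oldest packet present. By Lemma 2(a), its remaining packets then begin the list.

We first claim that $X_l$ can lead in at most
$$T_l=\frac{|X_l|}{n-\Delta}+b+1$$
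consecutive good slots. In at most $|X_l|/(n-\Delta)$ of these slots, $n-\Delta$ or more of its packets are served. In any other such slot, Lemma 3(c) shows that all its packets outside weak queues are served. Fewer than $Lh_0k<n-\Delta$ then remain, so all later slots are also of this second kind. During $b+1$ such slots, each queue fails to be weak at least once. The frame is then empty, which proves the claim.

The slots in which $X_l$ leads form an interval, and $T_l+1\le K$. Hence a subinterval containing $B$ bad slots has length at most $T_l+KB$. Also, $T_l\le\rho h_0$ if slot $e_l-b$ is good.

Suppose $W(t+1)>h$, so that some frame is nonempty after slot $e_0=t$. Let $d\ge1$ be the least integer such that all frames $X_l$ with $l>d$ are empty after slot $e_d$. It exists because the system starts empty.

For $0\le l<d$, some frame of index above $l$ is nonempty after slot $e_l$. Therefore one of $X_{l+1},\dots,X_d$ leads in each slot of $(e_{l+1},e_l]$. So each of the $dh_0$ slots of $(e_d,t]$ is led by one of $X_1,\dots,X_d$.

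Let $B$ be the number of bad slots in $[e_d-b,t]$. By (7), $B\le2\varepsilon dh_0$. Consequently,
$$dh_0\le\sum_{l=1}^dT_l+KB\le\rho dh_0+2KB\le(\rho+4K\varepsilon)dh_0<dh_0.$$
This contradiction completes Part 1.

### D. Part 2

Fix an arrival slot $s_0\ge1$ and $\eta>0$. Choose a constant $T$ such that $\hat p(T+h+1)<T$ and (6) holds for $u=T+h+1$. Let $\mathcal G$ be the event that the following hold for every $u\in[s_0-b-T,s_0+b]$:

1. Slot $u$ is regular, and no queue is weak in all of $u-b,\dots,u$.
2. $W(u)\le h$ and $A(u-T-h,u)\le\hat pn(T+h+1)$.
3. For all $i$ and $0\le c\le b$, we have $|R_i^c(u)-\bar R_i^c(u)|\le\eta$ and $\min\{\psi_c,I\}-\eta\le\theta_c(u)\le\psi_c+\eta$.

By Part 1, (6), Lemma 3(a) and Lemma 4(a), the complement of $\mathcal G$ has rate at least $I$. On $\mathcal G$, each queue holds at most $H=L(h+1)$ packets in these slots.

Consider a sample path in $\mathcal G\cap\mathcal M_{s_0}$. We extract from it a channel event and an arrival event.

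**The channel event.** Let $x$ be a packet from slot $s_0$ that misses its deadline, and let $Q_i$ be its queue. Let $\tau$ be the last slot of $[s_0,s_0+b]$ in which $Q_i$ is not weak. Put $c=s_0+b-\tau$ and $\sigma=\sigma(\tau)$.

By Lemma 3(c), $R_i^c(\tau)\ge\theta_\sigma(\tau)$. Hence the event
$$V=V_i^c(\tau,r),\qquad r=\min\{\psi_\sigma,I\}-2\eta,$$
occurs.

The same lemma shows that at least $n-\Delta$ packets older than $x$ are served in slot $\tau$. Thus $N_c(\tau)\ge n-\Delta$. It follows that $\sigma\le c$ and that (4) holds in slot $\tau$ for some $a\in\{\sigma,\dots,b\}$. If $\sigma=c$, we choose $a=c$.

**The arrival event.** Put $s=\tau+a-b$, and call a packet *early* if it arrived by slot $s$. Then $N_a(\tau)$ counts the early packets present in slot $\tau$. Call a slot *busy* if at least $n-\Delta$ early packets are served in it.

By Lemma 3(c), after a slot of the window that is not busy, all remaining early packets lie in weak queues. There are then fewer than $Hk\le\Delta$ of them. Since $N_a(\tau)\ge n-\Delta$, all slots in $[s,\tau)$ are busy.

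The slots $s-T,\dots,s-1$ cannot all be busy. Otherwise they would serve $T(n-\Delta)$ packets that arrived in $[s-T-h,s]$, contrary to condition 2. Let $u_0=s-t$ be the last of them that is not busy, so that $1\le t\le T$.

The $t+b-a-1$ slots in $(u_0,\tau)$ are busy. Counting early packets and using (4) gives
$$A(s-t+1,s)\ge n(t+b-\sigma)-(T+b+1)\Delta.\tag{8}$$
For large $n$, this forces $t+b-\sigma\le Lt$.

There are $O(n)$ possible tuples $(i,\tau,\sigma,a,t)$, so it is enough to treat a fixed one. By the Chernoff bound, event (8) has rate at least $I_A(t,b-\sigma)$. It is independent of all channel events.

If $\psi_\sigma>I$, then $V$ alone has rate at least $I-2\eta$, by Lemma 4(b). Assume from now on that $\psi_\sigma\le I$, so that $r=\psi_\sigma-2\eta$.

**Case 1: $(t,\sigma)\in\mathcal A_b$.** By Lemma 4(b), the intersection of (8) and $V$ has rate at least $I_A(t,b-\sigma)+\psi_\sigma-2\eta\ge I-2\eta$.

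**Case 2: $(t,\sigma)\in\mathcal S_b$ and $c>\sigma$.** Here $E_c(\lambda)\ge E_{\sigma+1}(\lambda)$. Optimizing over $\lambda$ in Lemma 4(b) shows that $V$ has rate at least $\gamma_\sigma-2\eta$. Together with (8), the rate is at least $I-2\eta$.

**Case 3: $(t,\sigma)\in\mathcal S_b$ and $c=\sigma$.** Now $s=s_0$ and $\tau=u_0+Lt$. The burst fits into the slots $(u_0,\tau]$, so we must account for every transmission. We claim that one of the following events occurs:

- $\mathcal D_1$: some queue or server is weak in a slot of $[u_0,\tau]$.
- $\mathcal D_2$: $R_{i'}^{\sigma+1}(u)<\theta_\sigma(u)$ for some $i'$ and some $u\in(s,\tau]$.

If $\sigma=b$, the interval in $\mathcal D_2$ is empty.

Suppose neither event occurs. Slot $u_0$ is not busy and has no weak queue, so the system is empty after it. Let $X$ be the set of packets arriving in $(u_0,s]$. It contains $x$, and (8) gives $Ltn-O(\Delta)\le|X|\le Ltn$. In each slot of $(u_0,\tau]$, at least $n-\Delta$ packets of $X$ are served.

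*Step 1: in each slot $u\in(u_0,\tau]$, RPF serves exactly the set $\mathcal P$ of Lemma 2(c).*

Give the $j$-th packet arriving at $Q_{i'}$ in slot $v\in(u_0,s]$ the label
$$\big((v-u_0-1)L+j-1\big)n+i'.$$
Older packets have smaller labels, and a label modulo $n$ identifies the queue. Only $O(\Delta)$ of the labels $1,\dots,Ltn$ are unused.

We argue by induction on $u$. The $n-\Delta$ oldest packets present belong to $X$. By Lemma 2(b) and (c), they also belong to $\mathcal P$. Let $z$ be the smallest of their labels, and consider the labels $z,\dots,z+n-\Delta-1$. Each is unused, or belongs to one of these oldest packets, or belongs to a packet already served.

A packet of the last kind overtook the packet labeled $z$. By the induction hypothesis and Lemma 2(c), it was urgent when served. There are at most $Lt\Delta$ such packets. Since the labels considered are distinct modulo $n$, the set $\mathcal P$ meets $n-O(\Delta)$ queues.

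Suppose $Z\subseteq\mathcal P$ is deficient. By Lemma 3(b), $|Z|>n-k$, so $Z$ also meets $n-O(\Delta)$ queues. Since $|Z|\le n$, some server is connected to none of them. That server is weak because $\Delta=o(n^{0.8})$, which contradicts the absence of $\mathcal D_1$. Hence $\mathcal P$ can be matched, and the scan accepts it.

*Step 2: all of $X$ is served by slot $\tau$.*

Let $Y(u)$ count the packets of $X$ not served before slot $u$, including those yet to arrive. Then $Y(u_0+1)\le(\tau-u_0)n$. If $Y(\tau+1)>0$, there is a first $u\in(u_0,\tau]$ with
$$Y(u+1)>(\tau-u)n.\tag{9}$$
Fewer than $n$ packets of $X$ are served in this slot. At most $(s-u)^+Ln\le(\tau-u)n$ packets of $X$ arrive later, so some packet of $X$ is present and unserved.

By Step 1, $\mathcal P$ then has $n$ members, one of which is a packet $y\notin X$. Thus $u>s$, and $y$ is urgent by Lemma 2(c).

Put $a'=s+b-u=\sigma+\tau-u$. Slot $u$ is busy, so (9) gives
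$$N_{a'}(u)=Y(u)>(a'-\sigma+1)n-\Delta.$$
By (4), $\sigma(u)\le\sigma$. The slack of $y$ is at least $a'+1\ge\sigma+1$. Its queue $Q_{i'}$ therefore satisfies
$$R_{i'}^{\sigma+1}(u)<\theta(u)\le\theta_\sigma(u).$$
This is $\mathcal D_2$, which was excluded. Step 2 follows.

Since $x\in X$ is not served by slot $\tau$, Step 2 gives a contradiction. This proves the claim.

We now apply Lemma 4(c). The event $V\cap\mathcal D_1$ has rate at least $\phi_1+\psi_\sigma-2\eta$. On $\mathcal G\cap\mathcal D_2$, we have $\bar R_{i'}^{\sigma+1}(u)\le\psi_\sigma+2\eta$ for some $i'$ and $u\in(s,\tau]$. The intersection of this channel event with $V$ has rate at least
$$\sup_{0<\lambda<1}\{\psi_\sigma-2\eta+E_{\sigma+1}(\lambda)-\lambda(\psi_\sigma+2\eta)\}\ge\gamma_\sigma-4\eta.$$
Together with (8), Case 3 has rate at least $I-4\eta$.

Since $\eta$ is arbitrary, $\mathcal M_{s_0}$ has rate at least $I$. Substituting in (5) and letting $I\uparrow I^*(b)$ proves Theorem 2. ∎

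## V. The Relationship Between $I^*(b)$ and OPF Policies

An OPF policy [4], [6] serves in each slot the $j$ oldest packets, for the largest feasible $j$. It may use the other servers in any way. Age is the order of Section II-A. We call a policy *optimal at $b$* if $-\frac1n\log P_n(b)\to I^*(b)$.

### A. Channel Memory Makes OPF Suboptimal

**Theorem 3.** Let the channel satisfy Assumption 2, and let $b\ge1$ satisfy $\phi_b<\phi_{b+1}$. Fix $0<\delta<\epsilon<1/2$. Let the arrivals be i.i.d. over time, equal to $0,1,2$ with probabilities $\epsilon,\,1-\epsilon-\delta,\,\delta$. Then every OPF policy satisfies
$$\limsup_{n\to\infty}-\tfrac1n\log P_n(b)\le\phi_b-\log(1-\epsilon),$$
whereas
$$I^*(b)\ge\min\{\phi_{b+1},\ \psi_b,\ \log(\epsilon/\delta)\}.$$

*Proof.* For $\xi=\log(\epsilon/\delta)$, we have $\mathbb Ee^{\xi(A_1(1)-1)}=1$. Hence $I_A(t,x)\ge\xi x$. Since $L=2$, all saturated pairs have $c<b$. The second claim now follows from (1).

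For the first claim, fix $\hat p\in(p,1)$ and an integer $T$ with $(1-\hat p)T>2b$. For large $s$, consider the following conditions.

1. At most $\hat pn$ packets arrive in each slot of $[s-T,s)$, and none arrives at $Q_1$ during $[s-T-b,s)$. In slot $s$, queue $Q_1$ receives two packets and every other queue receives at least one.
2. $Q_1$ is disconnected in slots $s+1,\dots,s+b$.
3. The slots of $[s-T,s]$ are regular. No server or queue is weak in them, except possibly $Q_1$ before slot $s$.

Condition 1 has probability at least a constant times $(1-\epsilon)^n$. Condition 2 has probability $e^{-n\phi_b}$.

Given condition 2, the links of $Q_1$ remain independent. Each is ON in slot $s$ with probability $1-e^{\phi_b-\phi_{b+1}}>0$. The other links are unaffected, and negligible events remain negligible. So condition 3 has conditional probability $1-o(1)$.

Suppose all three conditions hold and $W(u)\le b$ throughout $[s-T,s]$. Then $Q_1$ is empty during $[s-T,s)$. By Lemma 3(b), an OPF policy serves in each of these slots either all packets or at least $n-k$ of them. At most $2bn$ packets are carried into slot $s-T$. By the choice of $T$, the system is empty after slot $s-1$.

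The $n$ oldest packets in slot $s$ are therefore the first packets of the $n$ queues. They can be matched, since a deficient subset would meet more than $n-k$ queues and produce a weak server. The policy serves exactly these packets, and the second packet of $Q_1$ misses its deadline.

Thus the three conditions force $W(u)>b$ for some $u\in[s-T,s+b+1]$. Averaging over $s$ completes the proof. ∎

**Corollary 1.** Suppose the channel satisfies Assumption 2 and is neither i.i.d. over time nor almost surely constant in time. Then there are i.i.d. arrivals for which no OPF policy is optimal at $b=1$.

*Proof.* A stationary binary process with constant $g_1$ is i.i.d. So $g_1$ is not constant, and strict Jensen gives $\psi_1>\phi_1$. A stationary channel that is not constant has $\mathbb P(C(0)=1,C(1)=0)>0$, so $\phi_2>\phi_1$. In Theorem 3, take $\epsilon$ small and then $\delta$ small. ∎

**Remark 2.** For a Markov channel with positive transition probabilities $p_{xy}$, and for $c\ge1$,
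$$\phi_c=-\log\pi_0-(c-1)\log p_{00},$$
$$\psi_c=-\pi_0\log p_{00}-(1-\pi_0)\log p_{10}-(c-1)\log p_{00}.$$
Unless the chain is i.i.d., Theorem 3 gives a strict gap at any prescribed $b\ge1$, for suitable arrivals. As $p_{01}=p_{10}\uparrow1$, we have $\phi_1=\log2$ while $\psi_1,\phi_2\to\infty$. Hence OPF can achieve an arbitrarily small fraction of the optimal rate.

**Remark 3.** Positively correlated Markov channels satisfy both conditions of [6], so Corollary 1 contradicts [6, Theorem 2]. The gap is in the proof of the upper bound [6, Theorem 1]. That proof takes the packet left over from a burst to be in $Q_1$, and then multiplies by the unconditional probability that $Q_1$ is disconnected. But the scheduler chooses which queue keeps the packet, after seeing channel states that are correlated with the future. This choice is why $\psi_c$, rather than $\phi_c$, appears in (1).

### B. Dependence on the Threshold Is Necessary

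**Theorem 4.** There are an alternating renewal channel and i.i.d. arrivals, satisfying Assumptions 1 and 2, for which no policy is optimal at both $b=2$ and $b=3$.

*Proof.* Let ON periods be geometric with mean 4, and let OFF periods last exactly 2 slots. Then $\phi_1=\gamma_0=\log3$ and $\phi_3=\phi_4=\infty$. Also, $\psi_c=\infty$ for all $c\ge1$.

Let $A_i(t)=3$ with probability $e^{-\alpha}$, and $A_i(t)=0$ otherwise. Taking $\xi=\alpha/3$ gives
$$I_A(t,x)\ge(t+x)\alpha/3-t\log2.\tag{10}$$
For $\alpha=9$, formulas (1) and (10) yield $I^*(2)=9+\log3$ and $I^*(3)\ge15-\log4$.

Consider the event that every queue receives 3 packets in slot $s$, that $Q_1$ receives 3 more in slot $s+1$, and that all links of $Q_1$ are ON in slot $s+2$. After slot $s+2$, either a packet from slot $s$ remains, or $Q_1$ holds a packet from slot $s+1$.

In the first case, $W(s+3)>2$. In the second, all links of $Q_1$ turn OFF for two slots with conditional probability $4^{-n}$, and then $W(s+5)>3$. Hence every policy satisfies
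$$P_n(2)+4^nP_n(3)\ge e^{-9(n+1)}(2/3)^n.$$
The right side has exponent $9+\log(3/2)$. This is smaller than both $I^*(2)$ and $I^*(3)-\log4$, so the policy cannot be optimal at both thresholds. ∎

## VI. Numerical Results

The following values are computed from the formulas above. They show that each new ingredient of (1) affects the answer.

*The term $\psi_c$.* Take the positively correlated Markov channel with $p_{01}=p_{10}=1/4$. Use the arrivals of Theorem 3 with $\epsilon=0.05$ and $\delta=0.01$, and let $b=1$. Every OPF policy has rate at most $\log2-\log0.95<0.745$. The upper bound claimed in [6] is at most $I_A(1,0)+\log2$, which is also below $0.745$. RPF achieves
$$I^*(1)\ge\psi_1=\tfrac12\log(16/3)>0.836.$$

*The term $\phi_1+\psi_c$.* Take $p_{01}=p_{10}=0.9$, $L=1$, $p=0.9$ and $b=1$. The lower and upper bounds of [6] are about $0.80$ and $3.00$. By Remark 1, the optimum is $-\log(0.9\cdot0.5\cdot0.3)\approx2.00$. It is set by event $\chi_3$, in which one server is lost during a full burst.

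*The term $\gamma_c$.* Modify the system of Theorem 4 so that the OFF period $D$ satisfies $\mathbb P(D\ge2+j)=e^{-j\kappa}$ for $j\ge0$. Take $\alpha=0.3\kappa$ and $b=3$. As $\kappa\to\infty$,
$$\pi_0\to1/3,\qquad\psi_1\sim\kappa/6,\qquad\psi_2\sim\kappa/2,\qquad\phi_4\sim2\kappa.$$
By (10), all terms from $\mathcal A_3$ are at least $(1/2-o(1))\kappa$. The only saturated pair is $(1,1)$.

Since $\mathbb Eg_2^\lambda\ge(1-\pi_0)4^{-\lambda}$, for large $\kappa$ we have
$$\psi_1\le\gamma_1\le\psi_1-\log(1-\pi_0)<\psi_1+\phi_1.$$
Hence $I^*(3)=\alpha+\gamma_1\sim7\kappa/15$, strictly below every other term of (1).

## VII. Conclusion

We determined the optimal delay rate-function of the $n\times n$ downlink with independent, identically distributed, stationary ON/OFF links and bounded stationary ergodic arrivals. For each threshold, an index policy attains it without knowing any statistics. Once channels have memory, age alone is not an optimal priority in general, and the best priority can depend on the threshold. Our analysis does not cover links that are correlated across sub-carriers, and it does not address the throughput of RPF at fixed $n$.

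## Appendix A: Proof of Lemma 1

We use the standard exponential change of measure [7]. Write $g=g_{c+1}$ and $\psi=\psi_c$. Since $\gamma_c<\infty$, we have $\psi<\infty$ and $\mathbb P(g>0)>0$.

For $\lambda\in[0,1]$, let $M(\lambda)=\mathbb E[g^\lambda\mathbf 1_{\{g>0\}}]$. Let $\mathbb P_\lambda$ have density $g^\lambda\mathbf 1_{\{g>0\}}/M(\lambda)$, and let $\mu_\lambda$ be the mean of $-\log g$ under $\mathbb P_\lambda$. The function
$$F(\lambda)=(1-\lambda)\psi-\log M(\lambda)$$
is continuous and concave on $[0,1]$, with maximum $\gamma_c$. For $\lambda>0$, its derivative is $\mu_\lambda-\psi$.

Let $\lambda$ be a maximizer and put $\mu=\mu_\lambda$. If $0<\lambda<1$, then $\mu=\psi$. If $\lambda=1$, then $\psi\le\mu<\infty$. If $\lambda=0$, then $\mu\le\psi$ by monotone convergence. In all three cases,
$$\max\{\mu,\psi\}-\lambda\mu=(1-\lambda)\psi.$$

Fix $\eta>0$, and let $B=\{|\frac1n\log G+\mu|\le\eta\}$. Under the product of $n$ copies of $\mathbb P_\lambda$, the event $B$ has probability at least $1/2$ for large $n$. Hence $\mathbb P(B)\ge\frac12M(\lambda)^ne^{n\lambda(\mu-\eta)}$, and
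$$\mathbb E\min\{G,e^{-n\psi}\}\ge\mathbb P(B)e^{-n(\max\{\mu,\psi\}+\eta)}\ge\tfrac12e^{-n(\gamma_c+2\eta)}.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

## Appendix B: Proof of Lemma 4

For one link with current word $w$, put
$$\bar g_c=\frac{f_c(w)+\nu}{f_0(w)+\nu}.$$
Then $\bar R_i^c(t)$ is the average of $n$ independent copies of $-\log\bar g_c$. By stationarity, $f_c(w)/f_0(w)=\mathbb E[g_c\mid w]$. Therefore
$$\nu/2\le\bar g_c\le1,\qquad 0\le\bar g_c-\mathbb E[g_c\mid w]\le\nu/f_0(w).\tag{11}$$
The last bound has mean at most $2^m\nu\to0$. Since $m\to\infty$, martingale convergence gives $\mathbb E[g_c\mid w]\to g_c$. Thus
$$\bar g_c\to g_c\quad\text{in probability.}\tag{12}$$

**(a)** Each $\hat f_c(w)$ is an average of $n^2$ independent indicators. By Hoeffding's inequality, all of them are within $n^{-1/3}$ of their means, except with probability at most $2(b+1)2^me^{-2n^{4/3}}$. When they are, $|R_i^c-\bar R_i^c|=O(n^{-1/12})$ for all $i$. This proves the first claim. It also lets us prove the other two with $\bar R$ in place of $R$.

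Let $r<\psi_c$. Choose a constant $M$ with $\mathbb E\min\{-\log g_c,M\}>r$. By (12), bounded convergence and Hoeffding's inequality, $\mathbb P(\bar R_i^c<r)\le e^{-\zeta n}$ for some $\zeta>0$ and all large $n$. The variables $\bar R_i^c$ are independent over $i$. So $k$ of them fall below $r$ with probability at most $2^ne^{-\zeta nk}$, which is negligible.

Let $r'>\psi_c$, so that $\psi_c$ is finite. The preceding estimate gives $\mathbb E(\psi_c-\bar R_i^c)^+\to0$. By (11) and Jensen's inequality, $\mathbb E\bar R_i^c\le\psi_c$. Hence $\mathbb E(\bar R_i^c-\psi_c)^+\to0$, and $q_n=\mathbb P(\bar R_i^c>r')\to0$. More than $n-k$ of the variables exceed $r'$ with probability at most $2^nq_n^{n-k}$, which is negligible.

**(b)** Let $O_j$ indicate that link $(i,j)$ is OFF in slots $\tau+1,\dots,\tau+c$. Let $g_{c,j}$ and $\bar g_{c,j}$ be the values of $g_c$ and $\bar g_c$ for this link in slot $\tau$.

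On $V$, we have $O_j=1$ outside some set $J$ of size $\lceil cn^{0.8}\rceil$. By (11), $\prod_{j\in J}\bar g_{c,j}^{-1}\le e^{o(n)}$. So for $\beta\in(0,1]$,
$$\mathbf 1_V\le e^{-n\beta r+o(n)}\sum_J\prod_{j\notin J}O_j\,\bar g_{c,j}^{-\beta},\tag{13}$$
where the sum has $e^{o(n)}$ terms. The factors are independent, and by (11) each has mean at most $\mathbb E\bar g_c^{\,1-\beta}$. This equals $1$ for $\beta=1$. By (12), it tends to $e^{-E_c(\lambda)}$ for $\beta=1-\lambda$. Both bounds follow.

**(c)** Let $\ell_j=g_{c,j}/\bar g_{c,j}$. By (11), $\mathbb E\ell_j\le1$. Since $\psi_c<\infty$, we have $g_c>0$ almost surely, so $\ell_j\to1$ in probability by (12). It follows that
$$\mathbb E|\ell_j-1|\le2\,\mathbb E(1-\ell_j)^+\to0.$$

Let $\mathcal L$ be a set of links. For each $e\in\mathcal L$, let $U_e\in[0,1]$ be a function of the history of link $e$ up to slot $\tau$, with $\mathbb EU_e\le y_n$. Apply (13) with $\beta=1$ and condition on all channels up to slot $\tau$. This replaces $O_j/\bar g_{c,j}$ by $\ell_j$.

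The expectation now factors over links. A link in $\mathcal L$ contributes at most $y_n+\mathbb E|\ell_1-1|$, and any other link contributes at most $1$. Therefore
$$\mathbb E\Big[\mathbf 1_V\prod_{e\in\mathcal L}U_e\Big]\le e^{-nr+o(n)}\big(y_n+o(1)\big)^{|\mathcal L|}.\tag{14}$$

If a queue or server is weak in slot $u$, then one of $e^{o(n)}$ sets of $n-\lceil n^{0.8}\rceil$ links is entirely OFF in that slot. Apply (14) to each set, with $U_e$ the indicator that $e$ is OFF in slot $u$ and $y_n=\pi_0$. This gives rate at least $r+\phi_1$.

Finally, let $\mathcal L$ be the links of $Q_{i'}$, and let $U_e$ be the value of $\bar g_{c+1}^{\,\lambda}$ for link $e$ in slot $u$. Then
$$\mathbf 1_{\{\bar R_{i'}^{c+1}(u)\le r'\}}\le e^{n\lambda r'}\prod_{e\in\mathcal L}U_e,$$
and $\mathbb EU_e\to e^{-E_{c+1}(\lambda)}$ by (12). Applying (14) and summing over $i'$ gives rate at least $r+E_{c+1}(\lambda)-\lambda r'$. ∎
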